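# Feedback Timeouts and the Capacity of Queues: An Exponential Moment Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the generalized feedback of Sahasranand and Tchamkerten, the transmitter of a first-in-first-out queue learns when each packet enters service. It is told of the departure only if service lasts less than a timeout $\tau$. We ask whether a finite timeout can achieve exactly the full feedback capacity $C_{\mathrm F}$, measured in nats. The service time $S$ is assumed to have finite mean and, in continuous time, a density with finite entropy.

For discrete-time queues, and for continuous-time queues with a bounded and piecewise monotone service density, some finite timeout achieves $C_{\mathrm F}$ if and only if $\mathbb E[e^{C_{\mathrm F}S}]<\infty$. Necessity holds without the assumption on the shape of the density. For long-tailed service times we determine the loss to first order as $\tau\to\infty$. We also give an explicit fraction of $C_{\mathrm F}$ that a timeout guarantees for all service times of a given mean. This fraction is sharp in continuous time and equals $1/e$ for weak feedback.

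## I. Introduction

In the timing channel of Anantharam and Verdú [1], a message determines when packets join a single-server first-in-first-out (FIFO) queue, and the receiver must recover it from the departure times. With full feedback, the transmitter sees every departure and so controls the time $W$ for which the server idles before the next packet. The capacity is then

$$C_{\mathrm F}=\sup_{W\ge 0}\frac{H(W+S)-H(S)}{\mathbb E[W+S]},\tag{1}$$

where the service time $S$ is independent of $W$.

Aptel and Tchamkerten [3] introduced weak feedback, which reports only the start of each service. Sahasranand and Tchamkerten [4] connected the two models through generalized feedback, which also reports the end of every service shorter than a parameter $\tau$. We call $\tau$ the timeout. The corresponding capacity $C^\tau_{\mathrm F}$ is nondecreasing in $\tau$, and in [4] it serves as a tool for bounding the capacity without feedback.

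This paper studies the function $\tau\mapsto C_{\mathrm F}^\tau$ itself. *Does it reach $C_{\mathrm F}$ at a finite timeout?* When $S$ is unbounded, one might expect the answer to be no, apart from special cases such as the exponential server. Every finite timeout leaves a positive fraction of departures unreported, and after each of these the transmitter cannot set the next idle time freely.

We show that a single exponential moment decides the question. In discrete time, and in continuous time for bounded piecewise monotone densities,

$$C^\tau_{\mathrm F}=C_{\mathrm F}\ \text{ for some }\tau<\infty\quad\Longleftrightarrow\quad \mathbb E\big[e^{C_{\mathrm F}S}\big]<\infty .\tag{2}$$

For example, a finite timeout suffices for every log-concave density, and none suffices for a lognormal density. Mixtures of two exponentials fall on both sides of an explicit boundary.

The scheme behind (2) is as follows. After a timeout the transmitter sends the next packet at once, which forces a zero idle time. After a reported departure it chooses a zero idle time less often than it would under full feedback. If the receiver can never be too confident that a timeout occurred, these two effects can be made to cancel exactly. We verify this condition without knowing the maximizer of (1) explicitly.

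We also quantify the cost of a timeout that is too short. For long-tailed $S$, the relative loss is asymptotic to $\mathbb P[S\ge\tau]$ times the optimal server utilization. For general $S$, we bound $C_{\mathrm F}^\tau/C_{\mathrm F}$ from below by an explicit function of $\tau/\mathbb E[S]$, which is best possible in continuous time.

### Related work

Formula (1) is due to [1], and to [2] in discrete time. These papers show that memoryless servers achieve it without feedback. Binary and uniform service times for which weak feedback falls short of $C_{\mathrm F}$ appear in [3]. The closest work is [4], which treats bounded service times. For unbounded service times it finds its upper bound inconclusive, and notes that it has no example in which feedback increases capacity. From [4] we use only the model and its elementary properties. Remark 2 describes a disagreement with one of its theorems.

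Meeting a feedback bound by reproducing the optimal output law is an established method. It is the role of Burke's theorem in [1], and it is used for POST channels in [5] and for exponential servers with a packet budget in [6]. Inequality (8) below is the usual Kuhn–Tucker condition [7], [8]. Shifting an input to obtain a mass point at the origin is familiar from the Poisson channel [9]. The extremal law in Theorem 4 resembles the exponential-shaped laws that arise in the competitive analysis of waiting strategies [10].

Section II sets up the model, Section III states the results, Section IV proves them, and Section V lists open questions.

*Notation.* Logarithms are natural, and $(x)_+=\max\{x,0\}$. We write $H$ for entropy or differential entropy, $\mathrm{KL}$ for relative entropy, $\delta_x$ for a unit mass at $x$, and $\Rightarrow$ for weak convergence. The law of $X$ is $P_X$, and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$.

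## II. System Model and Preliminaries

Packet $i$ arrives at time $a_i$, enters service at $b_i=\max\{a_i,d_{i-1}\}$, and departs at $d_i=b_i+S_i$, with $d_0=0$. The idle times and interdeparture times are

$$W_i=b_i-d_{i-1},\qquad D_i=d_i-d_{i-1}=W_i+S_i .$$

The $S_i$ are i.i.d. copies of $S\ge0$, with $\mathbb E[S]=1/\mu\in(0,\infty)$. In the *discrete setting*, all times, including $\tau$, are nonnegative integers and $S$ has pmf $f$. In the *continuous setting*, $S$ has a density $f$ and $H(S)$ is finite. These assumptions apply throughout, and a statement covers both settings unless it names one.

*Definition 1 (Regular service time).* Every discrete service time is regular. A continuous service time is regular if $f$ is bounded and the line splits into finitely many intervals on each of which $f$ is monotone.

*Definition 2 (Generalized feedback [4]).* Let $c_i=b_i+\min\{S_i,\tau\}$. Packet $i$ *times out* if $S_i\ge\tau$. A code selects $a_1$ as a function of a uniform message $U\in\{1,\dots,M_n\}$, and selects $a_{i+1}\ge c_i$ as a function of $(U,b^i,c^i)$. The decoder observes $d^n$. The capacity $C^\tau_{\mathrm F}$ is the supremum of $\liminf_n(\ln M_n)/\mathbb E[d_n]$ over sequences of codes with vanishing error probability.

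The restriction $a_{i+1}\ge c_i$ loses nothing, and a longer timeout can simulate a shorter one [4, Propositions 4 and 5]. Writing $C$ and $C_{\mathrm{WF}}$ for the capacities with no feedback and with weak feedback, we have

$$C\le C_{\mathrm{WF}}=C_{\mathrm F}^0\le C_{\mathrm F}^\tau\le C_{\mathrm F}^\infty=C_{\mathrm F}.$$

We abbreviate $\beta=C_{\mathrm F}$. For an idle time law $Q$ with finite mean $m(Q)$, define

$$I(Q)=H(Q*f)-H(S),\qquad J(Q)=\beta\big(1/\mu+m(Q)\big)-I(Q).$$

By (1), $J\ge0$ and $\inf J=0$. Thus $J(Q)$ measures the information lost per packet by using $Q$. The maximum entropy bound gives

$$I(Q)\le 1+\ln\big(1+1/\mu+m(Q)\big)-H(S).\tag{3}$$

**Lemma 1.** We have $0<\beta<\infty$, and the following hold.

1. $J$ is strictly convex and $J(\delta_0)=\beta/\mu$. If $Q([t,\infty))=1$, then $J(Q)\ge\beta t$.
2. If $J(Q_k)$ is bounded, then so is $m(Q_k)$. If also $Q_k\Rightarrow Q$, then $J(Q)\le\liminf J(Q_k)$.
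3. $J$ has a unique zero $P^*$, and $P^*\ne\delta_0$. If $J(Q_k)\to0$, then $Q_k\Rightarrow P^*$ and $m(Q_k)\to m(P^*)$.

From now on $W^*\sim P^*$ is independent of $S$, and $q=P^**f$ is the optimal output pmf or density.

## III. Results

Call a timeout $\tau$ *lossless* if $C^\tau_{\mathrm F}=C_{\mathrm F}$. We begin with one sufficient and one necessary condition. The first involves the posterior probability of a timeout,

$$\pi_\tau(d)=\mathbb P[S\ge\tau\mid W^*+S=d].$$

**Proposition 1.** If $\pi_\tau(W^*+S)\le P^*(\{0\})$ almost surely, then $\tau$ is lossless.

The second condition concerns two consecutive packets. Below, $Y$ represents the time after the start of service at which the next packet is sent in case of a timeout.

*Definition 3.* A *$\tau$-quadruple* is a random vector $(W,Y,S,W')$ in which $W,W'\ge0$ have finite means, $Y\in[\tau,\infty]$, the variable $S\sim f$ is independent of $(W,Y)$, and

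$$W'=(Y-S)_+\quad\text{almost surely on }\{S\ge\tau\}.\tag{4}$$

**Proposition 2.** If $\tau<\infty$ is lossless, then there is a $\tau$-quadruple in which $W$ and $W'$ both have law $P^*$ and $W'$ is independent of $W+S$.

For regular service times, these conditions lead to the same criterion.

**Theorem 1.** If some finite timeout is lossless, then $\mathbb E[e^{C_{\mathrm F}S}]<\infty$. Conversely, if $S$ is regular and $\mathbb E[e^{C_{\mathrm F}S}]<\infty$, then every sufficiently large timeout is lossless.

Taking $\tau=0$ gives unbounded service times for which feedback increases capacity.

**Corollary 1.** If $\mathbb E[e^{C_{\mathrm F}S}]=\infty$, then $C\le C_{\mathrm{WF}}<C_{\mathrm F}$. This includes every $S$ with no finite exponential moment of positive order.

The criterion can often be checked without computing $C_{\mathrm F}$.

**Corollary 2.** In the continuous setting:

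1. Every log-concave service density has a finite lossless timeout.
2. Let $f(s)=p\theta e^{-\theta s}+(1-p)\theta'e^{-\theta's}$, with $0<\theta<\theta'$ and $0<p<1$. A finite lossless timeout exists if and only if $H(S)>\ln(1/\theta)$.

As $p\to0$, the boundary in the second statement approaches $\theta=\theta'/e$, so both cases occur.

*Remark 1.* Boundedness of the density cannot be dropped from Theorem 1. The gamma density $f(s)=e^{-s}/\sqrt{\pi s}$ satisfies the moment condition, yet it has no finite lossless timeout.

For bounded $S$, any timeout exceeding the longest service is trivially lossless. A shorter one may also be.

**Theorem 2.** In the continuous setting, let $f$ be regular, positive and continuous on a bounded interval $(s_0,s_1)$, and zero elsewhere. If $f(s)\to0$ as $s\uparrow s_1$, then some $\tau<s_1$ is lossless. By contrast, if $S$ is uniform on $[0,1]$, no $\tau<1$ is lossless.

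*Remark 2.* In the discrete setting, let $f(1)=1-2p$ and $f(2)=f(3)=p$. We show in Section IV-E that $\tau=2$ is lossless for small $p>0$. Hence the strict inequality $C_{\mathrm F}^\tau<C_{\mathrm F}$ at $\tau=\operatorname{ess\,sup}S-1$, stated in [4, Theorem 1], does not hold in general. In the proof given there, the homogeneous solution of the recursion is assigned the coefficient $x_0$. The initial condition requires the coefficient $x_0-x_0^{(\mathrm p)}$, which is zero. Our example does not bear on whether $C<C_{\mathrm F}$.

We turn to timeouts that lose capacity. An unbounded $S$ is *long-tailed* if $\mathbb P[S\ge t+1]/\mathbb P[S\ge t]\to1$. Examples are the Pareto laws, the lognormal laws, and the Weibull laws of shape less than one.

**Theorem 3.** Let $S$ be long-tailed, and let $\rho=\mathbb E[S]/\mathbb E[W^*+S]$. As $\tau\to\infty$,

$$C_{\mathrm F}-C_{\mathrm F}^\tau=(1+o(1))\,\rho\,C_{\mathrm F}\,\mathbb P[S\ge\tau].$$

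Finally, define the continuous increasing bijection $\psi:[1/e,1)\to[0,\infty)$ by

$$\psi(r)=\begin{cases}\dfrac{1+\ln r}{r},& r\le 1/2,\\[2mm] \dfrac1{1-r}+\dfrac{\ln(1-r)}{r},& r\ge1/2,\end{cases}$$

and let $\kappa=\psi^{-1}$. Then $\kappa(0)=1/e$, and $1-\kappa(t)\sim1/t$ as $t\to\infty$.

**Theorem 4.** For every service time and every $\tau<\infty$,

$$C_{\mathrm F}^\tau\ge\kappa(\mu\tau)\,C_{\mathrm F}.$$

For each value of $\mu\tau$, the constant is best possible among regular continuous service times. In particular, $C_{\mathrm F}\le e\,C_{\mathrm{WF}}$, and in continuous time the factor $e$ cannot be reduced.

## IV. Proofs

We first establish Lemma 1 and three auxiliary lemmas. The propositions and theorems follow in the order stated.

### A. Proof of Lemma 1, and auxiliary lemmas

The map $Q\mapsto Q*f$ is injective, as Laplace transforms show, and entropy is strictly concave. So $I$ is strictly concave. It vanishes on point masses, hence is positive on two-point laws, which gives $\beta>0$. Bound (3) gives $\beta<\infty$. Shifting $Q$ to the left by $t$ preserves $I$ and lowers $J$ by $\beta t$. In discrete time, shift by $\lceil t\rceil$. This proves the first statement.

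Boundedness of the means follows from (3). If $Q_k\Rightarrow Q$, continuity of translations in $L^1$ gives $g_k=Q_k*f\to Q*f$ in $L^1$. Let $g_0$ be the pmf or density proportional to $(1+x)^{-2}$ on $x\ge0$, and write

$$H(g_k)=\int g_k\ln(1/g_0)-\mathrm{KL}(g_k\|g_0).$$

The first term converges because the means are bounded, and relative entropy is lower semicontinuous. Hence $\limsup I(Q_k)\le I(Q)$. Together with $m(Q)\le\liminf m(Q_k)$, this proves the second statement.

A sequence with $J(Q_k)\to0$ is therefore tight, and its limit points are zeros of $J$. The zero is unique by strict convexity, and it differs from $\delta_0$ since $J(\delta_0)>0$. Finally,

$$\limsup\beta\big(1/\mu+m(Q_k)\big)=\limsup I(Q_k)\le I(P^*)=\beta\big(1/\mu+m(P^*)\big),$$

so the means converge. $\square$

**Lemma 2.** Consider an encoding strategy with timeout $\tau$ in which the message is replaced by a random sequence $V$ independent of the service times. If $(D_i)$ is stationary and ergodic, with finite mean and entropy rate $\bar H$, then

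$$C_{\mathrm F}^\tau\ge\big(\bar H-H(S)\big)/\mathbb E[D_1].$$

*Proof.* Given $V$, the idle time $W_i$ is a function of $D^{i-1}$. The conditional density of $D^n$, evaluated at its realization, is therefore $\prod_i f(S_i)$. By the Shannon–McMillan–Breiman theorem for densities [11], $-1/n$ times the logarithm of the unconditional density of $D^n$ tends almost surely to $\bar H$. With the law of large numbers, the normalized information density of $(V,D^n)$ tends to $\bar H-H(S)$, which we may assume positive.

Fix a small $\delta>0$ and use $\lceil e^{n(\bar H-H(S)-\delta)}\rceil$ independent copies of $V$ as codewords. Shannon's threshold decoding bound [12] shows that the error probability, averaged over codebooks, vanishes. By Markov's inequality, a codebook has mean duration at most $(1+\delta)n\mathbb E[D_1]$ with probability at least $\delta/(1+\delta)$. So some sequence of codebooks has both properties. Let $\delta\to0$. $\square$

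**Lemma 3.** Let $\tau<\infty$ and $\eta>C_{\mathrm F}-C_{\mathrm F}^\tau$. There is a $\tau$-quadruple with

$$\max\Big\{J(P_W),\ \mathbb E\big[J(P_{W'\mid W+S})\big]\Big\}\le\eta\,\big(1/\mu+\mathbb E[W]\big).\tag{5}$$

If $\eta\le\beta/2$, then $\mathbb E[W]$ is bounded by a constant depending only on $f$.

*Proof.* For any code, let $Q_i$ be the conditional law of $W_i$ given $D^{i-1}$. The variable $W_i$ is a function of $(U,D^{i-1})$, and $S_i$ is independent of this pair. Hence

$$I(U;D^n)=\sum_{i=1}^n\mathbb E[I(Q_i)]=\beta\,\mathbb E[d_n]-\sum_{i=1}^n\mathbb E[J(Q_i)].\tag{6}$$

Fix $\eta'$ strictly between $C_{\mathrm F}-C_{\mathrm F}^\tau$ and $\eta$. By Fano's inequality, there are arbitrarily long codes with $\sum_i\mathbb E[J(Q_i)]\le\eta'\,\mathbb E[d_n]$.

Let $Y_i$ be the value of $a_{i+1}-b_i$ that the encoder would choose if packet $i$ timed out. It is a function of $(U,S^{i-1})$. Put $Y_n=\tau$ and $W_{n+1}=0$. For an independent index $K$ uniform on $\{1,\dots,n\}$, the vector $(W_K,Y_K,S_K,W_{K+1})$ is a $\tau$-quadruple with $1/\mu+\mathbb E[W_K]=\mathbb E[d_n]/n$.

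Conditioning reduces entropy, so both terms on the left of (5) are at most

$$\frac1n\Big(\sum_{i=1}^n\mathbb E[J(Q_i)]+J(\delta_0)\Big).$$

This gives (5) for large $n$. The last assertion follows from (3). $\square$

**Lemma 4.** For $t\ge0$ and $\epsilon=Q([t,\infty))$,

$$J(Q)\ge\epsilon\beta t-\epsilon\ln(e/\epsilon).\tag{7}$$

Moreover, for every admissible idle time $w$ and every real $t$,

$$\mathrm{KL}\big(f(\cdot-w)\,\|\,q\big)\le\beta(w+1/\mu),\tag{8}$$

$$\mathbb P[W^*\ge t]\le e^{1-\beta t},\qquad \mathbb P[W^*+S\ge w]\ge e^{-\beta(w+1/\mu)}.\tag{9}$$

*Proof.* Write $Q=(1-\epsilon)Q_0+\epsilon Q_1$ with $Q_1$ carried by $[t,\infty)$. The entropy of a mixture exceeds the average entropy by at most the entropy of the weights, here at most $\epsilon\ln(e/\epsilon)$. Since $J(Q_0)\ge0$ and $J(Q_1)\ge\beta t$, we obtain (7). Taking $Q=P^*$ gives the first bound in (9), which is trivial for $t<0$.

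Next let $P_\epsilon=(1-\epsilon)P^*+\epsilon\delta_w$ and $q_\epsilon=P_\epsilon*f$. Then

$$I(P_\epsilon)=(1-\epsilon)\big[I(P^*)+\mathrm{KL}(q\|q_\epsilon)\big]+\epsilon\,\mathrm{KL}\big(f(\cdot-w)\|q_\epsilon\big).$$

As $J(P_\epsilon)\ge0=J(P^*)$, inequality (8) holds with $q_\epsilon$ in place of $q$. Let $\epsilon\to0$ and use lower semicontinuity. Data processing for the event $[w,\infty)$ turns (8) into the second bound in (9). $\square$

### B. Proof of Proposition 1

Choose a version of $\pi_\tau$ that is everywhere at most $P^*(\{0\})<1$. The transmitter draws $W_1\sim P^*$ and continues as follows, using fresh randomness at each step.

- If packet $i$ times out, it sets $a_{i+1}=c_i$. Then $W_{i+1}=0$.
- Otherwise it learns $S_i$ and computes $D_i=W_i+S_i$. It sets $a_{i+1}=d_i+W_{i+1}$, where $W_{i+1}$ is drawn from the probability law
$$\frac{P^*-\pi_\tau(D_i)\,\delta_0}{1-\pi_\tau(D_i)}.$$

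In both cases the transmitter knows $W_{i+1}$, so it can carry out the next step.

Suppose $W_i\sim P^*$ is independent of $D^{i-1}$. Then $(W_i,S_i)$ is independent of $D^{i-1}$, so $\mathbb P[S_i\ge\tau\mid D^i]=\pi_\tau(D_i)$. The conditional law of $W_{i+1}$ given $D^i$ is therefore

$$\pi_\tau(D_i)\delta_0+\big(P^*-\pi_\tau(D_i)\delta_0\big)=P^*.$$

By induction the $D_i$ are i.i.d. with law $q$, and Lemma 2 gives $C_{\mathrm F}^\tau\ge\beta$. $\square$

### C. Proof of Proposition 2

Apply Lemma 3 with $\eta\to0$ to obtain quadruples $(W_k,Y_k,S_k,W'_k)$ for which the left side of (5) tends to zero. Lemma 1 gives $P_{W_k}\Rightarrow P^*$. It also gives, for every bounded continuous $\varphi$,

$$\mathbb E[\varphi(W_k')\mid W_k+S_k]\to\int\varphi\,dP^*\quad\text{in probability}.$$

Since $[\tau,\infty]$ is compact, a subsequence of the quadruples converges weakly. In the limit, $W$ and $W'$ have law $P^*$, the variable $W'$ is independent of $W+S$, and $S$ is independent of $(W,Y)$.

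In the discrete setting, the set $\{s<\tau\}\cup\{w'=(y-s)_+\}$ is closed, so (4) passes to the limit. In the continuous setting, replace $s<\tau$ by $s\le\tau$ and use $\mathbb P[S=\tau]=0$. $\square$

### D. Proof of Theorem 1: necessity

The claim is trivial for bounded $S$. Let $S$ be unbounded, let $\tau<\infty$ be lossless, and take the quadruple of Proposition 2. Put $D=W+S$.

Since $W'$ is finite and $\mathbb P[S\ge\tau]>0$, relation (4) forces $Y<\infty$ almost surely. As $Y\ge\tau$, it also shows that

$$W'>0\quad\text{implies}\quad S<Y.\tag{10}$$

Consequently,

$$P^*(\{0\})\ge\mathbb P[S\ge Y]>0.\tag{11}$$

By (9), $\mathbb E[e^{\gamma W}]<\infty$ for all $\gamma<\beta$. Suppose that $\mathbb E[e^{\beta S}]=\infty$. We show that $\mathbb P[W'>0]=0$, contradicting $P^*\ne\delta_0$.

*Case 1: $\mathbb E[e^{\gamma S}]=\infty$ for some $\gamma\in(0,\beta)$.* Let $A(t)=\mathbb E[e^{\gamma S};S\le t]$, which increases to infinity. Independence of $W'$ and $D$, followed by (10), gives

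$$\mathbb P[W'>0]\,P^*(\{0\})\,A(t)\le\mathbb E[e^{\gamma D};D\le t,\ W'>0]\le\mathbb E\big[e^{\gamma W}A(\min\{t,Y\})\big].$$

Divide by $A(t)$ and let $t\to\infty$. The right side tends to zero by dominated convergence, and (11) finishes this case.

*Case 2: $\mathbb E[e^{\gamma S}]<\infty$ for all $\gamma<\beta$.* Now let $A(t)=\mathbb E[e^{\beta S};S\le t]$. This function grows subexponentially, because $A(t)\le e^{(\beta-\gamma)t}\mathbb E[e^{\gamma S}]$ for every $\gamma<\beta$. Thus $\liminf_t A(t+k)/A(t)=1$ for each $k$, and we can choose $t_k\to\infty$ with

$$A(t_k+k)/A(t_k)\to1.$$

For $0\le\gamma<\beta$, let $\mathbb P_\gamma$ have density proportional to $e^{\gamma D}$ with respect to $\mathbb P$. This density factors as $e^{\gamma W}e^{\gamma S}$, so $S$ remains independent of $Y$. It is a function of $D$, so $W'$ still has law $P^*$.

Fix $\epsilon\in(0,1)$. The function $\gamma\mapsto\mathbb P_\gamma[S\le t_k]$ is continuous, exceeds $\epsilon$ at $\gamma=0$ for large $k$, and tends to zero as $\gamma\uparrow\beta$. Choose $\gamma_k$ at which it equals $\epsilon$. The tilted laws of $S$ are tight on compact subsets of $[0,\beta)$, so $\gamma_k\to\beta$. Hence $\mathbb P_{\gamma_k}[S<\tau]\to0$.

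Since $e^{(\gamma_k-\beta)s}$ decreases in $s$,

$$\mathbb P_{\gamma_k}[t_k<S\le t_k+k]\le\epsilon\,\frac{A(t_k+k)-A(t_k)}{A(t_k)}\to0.$$

By (4) and independence,

$$\mathbb P_{\gamma_k}[Y>t_k+k]\ \mathbb P_{\gamma_k}[\tau\le S\le t_k]\le P^*((k,\infty))\to0.$$

The second factor tends to $\epsilon$, so the first tends to zero. Using (10),

$$P^*((0,\infty))\le\mathbb P_{\gamma_k}[S\le t_k+k]+\mathbb P_{\gamma_k}[Y>t_k+k]\to\epsilon .$$

As $\epsilon$ is arbitrary, the proof is complete. $\square$

### E. Proof of Theorem 1: sufficiency in the discrete setting

By Proposition 1, it suffices to show that $P^*(\{0\})>0$ and that $\pi_\tau\to0$ uniformly.

Let $B=e\,\mathbb E[e^{\beta S}]$. From (9), $q(d)\le Be^{-\beta d}$. Inequality (8) can be rewritten as

$$\sum_s f(s)\ln\frac{Be^{-\beta(w+s)}}{q(w+s)}\le\ln B+H(S),$$

and every term on the left is nonnegative. Keeping only the term at the least support point $s_0$ gives

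$$q(d)\ge\alpha e^{-\beta d}\quad(d\ge s_0),\qquad \alpha=B\exp\Big(-\frac{\ln B+H(S)}{f(s_0)}\Big).$$

We have $q(s_0)=P^*(\{0\})f(s_0)$ and $q(d)\pi_\tau(d)=\sum_{s\ge\tau}f(s)P^*(\{d-s\})$. Using (9) again,

$$P^*(\{0\})\ge\alpha e^{-\beta s_0},\qquad \pi_\tau(d)\le\frac e\alpha\,\mathbb E[e^{\beta S};S\ge\tau].\tag{12}$$

The last expression tends to zero as $\tau\to\infty$. $\square$

For Remark 2, take $p\le1/4$. Then $\beta<2$ by (3), $B\le e^7$, $H(S)\le\ln3$, and $f(s_0)\ge1/2$. So $\alpha$ is bounded below uniformly in $p$. By (12), $P^*(\{0\})$ is bounded below while $\sup_d\pi_2(d)=O(p)$. Proposition 1 applies for small $p$.

### F. Proof of Theorem 1: sufficiency in the continuous setting

**Lemma 5.** If $f$ is a regular density, then $P^*(\{0\})>0$.

*Proof.* Fix $\delta>0$ and let $\epsilon=P^*([0,\delta])$, which is positive by Lemma 1. Let $P'$ be the law of $\max\{W^*,\delta\}$, and let $q'=P'*f$. We have $J(P')\ge\beta\delta$ and $m(P')\le m(P^*)+\epsilon\delta$. Therefore

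$$H(q)-H(q')\ge\beta\delta(1-\epsilon).\tag{13}$$

Write $q=g+\epsilon u$ and $q'=g+\epsilon v$, where $g\ge0$ and

$$u(x)=\mathbb E[f(x-W^*)\mid W^*\le\delta],\qquad v(x)=f(x-\delta).$$

Both $u(x)$ and $v(x)$ lie between the infimum and the supremum of $f$ on $[x-\delta,x]$.

Let $M=\max\{1,\sup f\}$, $\zeta(x)=-x\ln x$, and $\phi(x)=\int_0^x\big(1+(-\ln y)_+\big)\,dy$. For $y>0$ between $u$ and $v$ we have $\epsilon y\le g+\epsilon y\le M$. Hence $|\zeta'(g+\epsilon y)|\le\ln(eM/\epsilon)\,\phi'(y)$, and

$$|\zeta(q)-\zeta(q')|\le\epsilon\ln(eM/\epsilon)\,|\phi(u)-\phi(v)|.$$

The function $\phi\circ f$ is bounded and piecewise monotone, so its total variation $\Gamma$ is finite. The quantity $|\phi(u(x))-\phi(v(x))|$ is at most the variation of $\phi\circ f$ on $[x-\delta,x]$, whose integral over $x$ is $\delta\Gamma$. With (13), this gives

$$\beta(1-\epsilon)\le\Gamma\epsilon\ln(eM/\epsilon).$$

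So $\epsilon$ has a positive lower bound independent of $\delta$. Let $\delta\to0$. $\square$

It remains to show that $\pi_\tau\to0$ uniformly. This is trivial for bounded $S$. Otherwise, regularity implies that $f$ is positive and nonincreasing on some half-line $[s_*,\infty)$.

If $W^*+S\ge t$ and $W^*<t-L$, then $S>L$. So for $t\ge0$ and $L>0$, the bounds (9) give

$$e^{-\beta(t+1/\mu)}\le\mathbb P[|W^*-t|\le L]+e^{1-\beta t}\big(e^{-\beta L}+\mathbb E[e^{\beta S};S>L]\big).$$

We may therefore fix $L$ such that $\mathbb P[|W^*-t|\le L]\ge\frac12e^{-\beta(t+1/\mu)}$ for all $t\ge0$. Taking $t=d-s_*-L$ yields

$$q(d)\ge\tfrac12e^{-\beta/\mu}f(s_*+2L)\,e^{-\beta d}\qquad(d\ge s_*+L).$$

Let $\tau\ge s_*+L+1$. For $d<\tau$ we have $\pi_\tau(d)=0$. For $d\ge\tau$, monotonicity of $f$ and (9) give

$$q(d)\pi_\tau(d)\le\sum_{j\ge0}f(\tau+j)\,\mathbb P[W^*\ge d-\tau-j-1]\le e^{1+2\beta}e^{-\beta d}\,\mathbb E[e^{\beta S};S\ge\tau-1].$$

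Dividing by the lower bound on $q(d)$ proves uniform convergence. Lemma 5 and Proposition 1 complete the proof. $\square$

### G. Proofs of Corollary 2 and Remark 1

Let $\lambda=e^{-H(S)}$. Nonnegativity of the relative entropy of $Q*f$ with respect to the exponential law of rate $\lambda$ gives

$$I(Q)\le\lambda\big(1/\mu+m(Q)\big),$$

with equality exactly when $Q*f$ is that exponential law. In particular, $C_{\mathrm F}\le e^{-H(S)}$, a bound from [1].

A log-concave density is regular. If its support is unbounded, its hazard rate increases to some $\theta\in(0,\infty]$, and $\mathbb E[e^{\gamma S}]<\infty$ for all $\gamma<\theta$. Only the case $\theta<\infty$ needs an argument. There $f(s)\le\theta\,\mathbb P[S>s]$. The tail function evaluated at $S$ is uniform on $[0,1]$, so $H(S)\ge1-\ln\theta$. Thus $C_{\mathrm F}\le\theta/e<\theta$, and Theorem 1 applies.

For the mixture of exponentials, the moment condition reads $C_{\mathrm F}<\theta$. It holds if $H(S)>\ln(1/\theta)$. Otherwise, put $z=\theta/f(0)<1$. Let $W$ be zero with probability $z$, and exponential of rate $z\theta'$ with probability $1-z$. Multiplying Laplace transforms shows that $W+S$ is exponential of rate $\theta$. By (1),

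$$C_{\mathrm F}\ge\theta\big(1-\ln\theta-H(S)\big)\ge\theta.$$

For Remark 1, $H(S)=\frac12(1+\ln(\pi/4)-\gamma_{\mathrm E})\approx0.09$, where $\gamma_{\mathrm E}$ is Euler's constant. So $\lambda<1$. Consider

$$\Big(\frac\lambda{\lambda+z}\Big)^{1/2}\Big(\frac{\lambda(1+z)}{\lambda+z}\Big)^{1/2}.$$

The first factor is the Laplace transform of a gamma law. The second is that of a compound Poisson law with Lévy density $(e^{-\lambda x}-e^{-x})/(2x)$. Multiplying their product by the transform $(1+z)^{-1/2}$ of $S$ gives $\lambda/(\lambda+z)$. Hence the product is the transform of $P^*$, and $C_{\mathrm F}=\lambda<1$. The moment condition holds, but $P^*$ has no atoms, so (11) excludes a finite lossless timeout. $\square$

### H. Proof of Theorem 2

We first show that $P^*$ cannot nearly vanish on an interval almost as long as the support of $S$. Let $\ell=s_1-s_0$, $0<\delta<\ell/4$, and $x\ge2\delta$. Split $P^*$ into its restrictions to

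$$(-\infty,x-\ell+\delta],\qquad(x-\ell+\delta,x-\delta),\qquad[x-\delta,\infty).$$

Denote their masses by $m_-,m_0,m_+$ and their convolutions with $f$ by $q_-,q_0,q_+$. Since $S\le s_1$, the bounds (9) give

$$m_+\ge e^{-\beta(x+s_1+1/\mu)},\qquad \mathbb P[W^*\ge x-\ell-2\delta]\le Km_+,\tag{14}$$

with $K$ independent of $x$ and $\delta$.

Move the third part of $P^*$ to the left by $\delta$. Let $q'_+$ be the resulting translate of $q_+$, and put $q'=q_-+q_0+q_+'$. Since $J\ge0$, we have $H(q)-H(q')\ge\beta\delta m_+$.

The inequality $\ln(1+z)\le\sqrt z$ gives $0\le\zeta(u)+\zeta(v)-\zeta(u+v)\le2\sqrt{uv}$. Using $\int\zeta(q_+)=\int\zeta(q_+')$, we obtain

$$\beta\delta m_+\le2\int\sqrt{(q_-+q_0)q_+'}\le2\int\sqrt{q_-q'_+}+2\sqrt{m_0m_+}.\tag{15}$$

The supports of $q_-$ and $q'_+$ meet only in $O=[x+s_0-2\delta,\,x+s_0+\delta]$. A contribution to $q_-$ on $O$ requires $S\ge s_1-3\delta$ and $W^*\ge x-\ell-2\delta$. Therefore

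$$\int_Oq_-\le Km_+\mathbb P[S\ge s_1-3\delta]=m_+\,o(\delta),\qquad\int_Oq_+'\le3\delta\,m_+\sup f.$$

By Cauchy–Schwarz, the first term on the right of (15) is $m_+\,o(\delta)$, uniformly in $x$. Fix $\delta$ so small that this term is at most $\beta\delta m_+/2$. Then $m_0\ge(\beta\delta/4)^2m_+$.

Take $x=d-s_0$. The density $f$ is bounded below on $[s_0+\delta,s_1-\delta]$, so (14) gives $q(d)\ge\alpha e^{-\beta d}$ for some $\alpha>0$ and all $d\ge s_0+2\delta$. For $\tau\ge s_0+2\delta$, it follows from (9) that

$$\pi_\tau(d)\le\alpha^{-1}e^{1+\beta s_1}\sup_{s\ge\tau}f(s).$$

This tends to zero as $\tau\uparrow s_1$. Lemma 5 and Proposition 1 prove the first assertion.

Now let $S$ be uniform on $[0,1]$, and let $z\in(0,1)$ solve $1-z=\sqrt z$. We have $\mathbb E\lfloor w+S\rfloor=w$ for all $w\ge0$. Comparison with the output density $(1-z)z^{\lfloor x\rfloor}$ gives

$$I(Q)\le\big(1/2+m(Q)\big)\ln(1/z),$$

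with equality for the geometric law $Q(\{k\})=(1-z)z^k$. So $P^*$ is carried by the integers.

Suppose $\tau<1$ is lossless, and apply Proposition 2. The variable $Y-S$ has no finite atoms and $W'$ is an integer, so $W'=0$ almost surely on $\{S\ge\tau\}$. This event has positive probability and is determined by the fractional part of $W+S$. It is therefore independent of $W'$, which forces $P^*=\delta_0$, a contradiction. $\square$

### I. Proof of Theorem 3

Write $p=\mathbb P[S\ge\tau]$ and $\Delta=C_{\mathrm F}-C_{\mathrm F}^\tau$.

*Achievability.* Let $V_i$ be i.i.d. with law $P^*$, and use $W_i=V_i\mathbf 1\{S_{i-1}<\tau\}$. Here $S_0$ is a fictitious service time generated by the transmitter. The output is stationary and ergodic, with

$$\bar H\ge H(D_1\mid S_0)=H(S)+(1-p)I(P^*).$$

Lemma 2 gives $C_{\mathrm F}^\tau\ge\beta(1-p)/(1-p+\rho p)$. Thus $\Delta\le(1+o(1))\rho\beta p$.

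*Converse.* Take the quadruple of Lemma 3 with $\eta=\Delta+p^2$, and let $j$ be the right side of (5). Then $j=O(p)$, so $\mathbb E[W]\to m(P^*)$ by Lemma 1. It suffices to prove

$$\liminf_{\tau\to\infty}j/p\ge\beta/\mu.\tag{16}$$

Let $A=\{W+S\ge\tau\}$. We first show that $A$ almost always results from a timeout. Combining (7) with $\epsilon\ln(e/\epsilon)\le\epsilon\beta t/2+e^{-\beta t/2}$ gives

$$\mathbb P[W\ge t]\le\frac2{\beta t}\big(j+e^{-\beta t/2}\big)\qquad(t>0).$$

Hence, for each fixed $L>0$,

$$\mathbb P[A,\ S<\tau]\le\mathbb P[\tau-L\le S<\tau]+\frac2{\beta L}\Big(j+\mathbb E\big[e^{-\beta(\tau-S)/2};S<\tau\big]\Big).$$

The first term is $o(p)$ because $S$ is long-tailed. Iterating the long-tail property also gives a constant $K$ such that $\mathbb P[S\ge\tau-x]\le Ke^{\beta x/4}p$ for all $x\ge0$ and all large $\tau$. Summing over unit intervals shows that the expectation above is $O(p)$. Letting $\tau\to\infty$ and then $L\to\infty$, we get $\mathbb P[A,\ S<\tau]=o(p)$.

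Let $R_\tau$ be the law of $W'$ given $A$. Since $J\ge0$ and conditioning reduces entropy, (5) gives

$$j\ge\mathbb P[A]\,J(R_\tau)\ge p\,J(R_\tau).$$

Thus $J(R_\tau)$ is bounded, and the laws $R_\tau$ are tight. For fixed $L$, relation (4) and the independence of $Y$ and $S$ give

$$p\,R_\tau((0,L])\le\mathbb P[A,\ S<\tau]+\sup_{u\ge\tau}\mathbb P[u\le S<u+L]=o(p).$$

Therefore $R_\tau\Rightarrow\delta_0$. Lemma 1 yields $\liminf J(R_\tau)\ge J(\delta_0)=\beta/\mu$, which proves (16). $\square$

### J. Proof of Theorem 4

*Lower bound.* Fix a time $y\ge\tau$, and take $V_i$ and $S_0$ as in the preceding proof. After a reported departure, send the next packet at $d_i+V_{i+1}$. After a timeout, send it at $b_i+y+V_{i+1}$.

Given $S_i=s\le y$, the law of $W_{i+1}$ is a translate of $P^*$. So $\bar H-H(S)\ge\mathbb P[S\le y]\,I(P^*)$. Also,

$$\mathbb E[W_{i+1}]\le m(P^*)+\mathbb E[(y-S)_+;S\ge\tau].$$

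With $r=C_{\mathrm F}^\tau/C_{\mathrm F}$, Lemma 2 gives

$$\mathbb P[S\le y]\le r\big(1+\mu\,\mathbb E[(y-S)_+;S\ge\tau]\big)\qquad(y\ge\tau).\tag{17}$$

In discrete time, (17) extends from integer to real $y$ by monotonicity. The rest of the argument uses only (17), so we may rescale time to make $\mu=1$.

By (17), $r>0$. We may assume $r<1$, in which case $p=\mathbb P[S\ge\tau]>0$. Let $\bar r=1-r$ and $G(y)=\mathbb P[\tau\le S\le y]$. Then (17) reads $G(y)\le p-\bar r+r\int_\tau^yG$, and Grönwall's inequality gives

$$G(y)\le\min\big\{p,\ (p-\bar r)e^{r(y-\tau)}\big\}.\tag{18}$$

In particular, $p>\bar r$. It follows that

$$1=\mathbb E[S]\ge p\tau+\int_\tau^\infty\big(p-G(y)\big)\,dy\ge p\tau+\frac pr\ln\frac p{p-\bar r}-\frac{\bar r}r.\tag{19}$$

Equivalently, $r\tau\le1/p+\ln(1-\bar r/p)$. The right side is concave in $1/p$, and over $p\in(\bar r,1]$ it is largest at $p=\min\{1,\bar r/r\}$. Its maximum is negative if $r<1/e$, and equals $r\psi(r)$ otherwise. Hence $r\ge\kappa(\tau)$.

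*Sharpness.* Now set $r=\kappa(\tau)$ and $p=\min\{1,\bar r/r\}$. Let $Z$ place mass $1-p$ at zero and distribute mass $p$ on $[\tau,\infty)$ so that (18) is an equality. Note that $p=1$ when $\tau=0$. The variable $Z$ is bounded, has mean one by the computation in (19), and satisfies (17).

Fix $\delta>0$. Round $Z$ upward by at most $\delta/2$, keeping zero fixed, to obtain a variable $Z'$ with $N<\infty$ values. Let $S=Z'+\epsilon\xi$, where $\xi$ is independent and uniform on $[0,1]$. This service time is regular. For small $\epsilon$,

$$Z\le S\le Z+\delta,\qquad\{S\ge\tau\}=\{Z\ge\tau\},\qquad\ln\epsilon\le H(S)\le\ln(N\epsilon).$$

Taking $W$ uniform on $[0,\delta]$ in (1) gives

$$C_{\mathrm F}\ge\frac{\ln(\delta/(N\epsilon))}{1+2\delta}.$$

For any code with timeout $\tau$, define $Y_i$ as in Lemma 3. A positive $W_{i+1}$ requires $S_i<Y_i$. Applying (17) to $Z$, we obtain

$$\mathbb P[W_{i+1}>0]\le r\big(1+\delta+\mathbb E[W_{i+1}]\big)\le r(1+\delta)\,\mathbb E[D_{i+1}].$$

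Split the law of $W_i$ according to whether $W_i=0$. Since $H(X)\le1+\ln\mathbb E[X]\le\mathbb E[X]$ for a nonnegative continuous $X$,

$$I(P_{W_i})\le\ln2+\mathbb E[D_i]+\mathbb P[W_i>0]\ln(1/\epsilon).$$

By (6) and concavity, $I(U;D^n)\le\sum_iI(P_{W_i})$. Fano's inequality and $\mathbb E[D_i]\ge1$ now give

$$C_{\mathrm F}^\tau\le2+r(1+\delta)\ln(1/\epsilon).$$

Thus $\limsup_{\epsilon\to0}C_{\mathrm F}^\tau/C_{\mathrm F}\le\kappa(\tau)(1+\delta)(1+2\delta)$.

To obtain a prescribed value $t$ of the timeout divided by the mean service time, run this construction with $\tau=(1+\delta)t$. Then shorten the timeout to $t\,\mathbb E[S]\le\tau$, which cannot increase capacity. Letting $\delta\to0$ and using continuity of $\kappa$ completes the proof. $\square$

## V. Concluding remarks

For regular service times, a finite timeout achieves the full feedback capacity exactly when $\mathbb E[e^{C_{\mathrm F}S}]$ is finite. The capacity appears in the exponent because it controls the tail of the optimal idle time. When the moment is finite, even a very long interdeparture time is unlikely to come from a timeout, and the transmitter can hide its timeouts in the zero idle times that it uses anyway.

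We have not determined the smallest lossless timeout. Proposition 1 gives only an upper bound on it, and this bound is not tight for the exponential server, where $\tau=0$ already suffices. Two further questions are the size of the loss when $S$ has some exponential moments but not the one in (2), and the form of the criterion for densities that are not regular.
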